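# When is the Poisson-weight density estimator consistent under the sample-maximum rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaubey and Sen (2002) smooth a $d$-variate empirical survival function with Poisson weights, and propose to take each Poisson rate equal to the sample size divided by the corresponding sample maximum. For lifetimes with finite means, we give necessary and sufficient conditions for the resulting density estimator to be strongly consistent. The $L_1$ criterion holds for every density. The pointwise, locally uniform and uniform criteria hold under boundedness, continuity and positivity assumptions, the last for densities vanishing at infinity. All four depend on the marginal tails alone and ask that these be heavy enough. For $d=2$ the thresholds are bounded, Gompertz, exponential and, up to an iterated logarithm, Pareto tails of index 2. At the first three we find exact limits, which are governed by the Dickman distribution. For $d\ge3$ and finite moments of order $d/(d-2)$, the $L_1$ error tends to its largest possible value, 2.

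*MSC:* 62G07; 62G20; 60F15

*Keywords:* Data-driven smoothing; Dickman distribution; Erdős–Rényi law; Poisson weights; Strong consistency

## 1. Introduction

Let $X_l=(X_{l1},\dots,X_{ld})$, $l\ge1$, be independent lifetime vectors in $\mathbb R_+^d=[0,\infty)^d$ with distribution function $F$ and density $f$. Let $F_n$ be the empirical distribution function and $p_j(t)=e^{-t}t^j/j!$. For a vector of rates $\lambda\in(0,\infty)^d$, Chaubey and Sen (2002) estimate $F$ by

$$\hat F_{n,\lambda}(x)=\sum_{j_1,\dots,j_d\ge0}F_n\Big(\frac{j_1}{\lambda_1},\dots,\frac{j_d}{\lambda_d}\Big)\prod_{i=1}^dp_{j_i}(\lambda_ix_i).\tag{1.1}$$

They treat the survival function in the same way and estimate $f$ by the density $\hat f_{n,\lambda}$ of (1.1). Following their univariate paper (Chaubey and Sen, 1996), they propose the rates

$$\lambda_{in}=n/M_{in},\qquad M_{in}=\max_{l\le n}X_{li}.\tag{1.2}$$

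This rule is scale equivariant and has no tuning constant. Their theorems on the density, however, concern other rates: uniform consistency is obtained for $\lambda_{in}=O(n^{\alpha/d})$ with $\alpha<3/4$, and asymptotic normality for nonrandom rates of order $n^{2/(d+4)}$. For which lifetime distributions does (1.2) itself give a consistent density estimator?

For $d=1$ and nonrandom rates, the estimator has been studied by Gawronski and Stadtmüller (1980), Bouezmarni and Scaillet (2005) and Ouimet (2021). Chaubey and Sen (2009) discuss univariate data-driven rates, including the fact that (1.2) violates $\lambda_n/n\to0$ on a bounded support. For general $d$, Lyu et al. (2026) give the asymptotic theory of (1.1) with nonrandom rates, and Nguyen (2026) studies the underlying approximation operator for densities. We know of no criterion for density consistency under (1.2).

The closest results concern ordinary kernel estimators. There the expected number of observations per window must tend to infinity for $L_1$ consistency (Devroye, 1983). For regular bandwidth sequences, it must outgrow $\log\log n$ for pointwise and $\log n$ for uniform strong consistency (Deheuvels, 1974; Bertrand-Retali, 1978). Devroye and Penrod (1984) and Einmahl and Mason (2005) allow random bandwidths, and Deheuvels and Mason (1990, 1992) treat the borderline cases. We borrow blocking and large deviation ideas from this literature. Under (1.2), however, the windows are random, anisotropic and not monotone in $n$, and they are narrowest at the origin. Failure can come from a rare fluctuation of the local counts coinciding with unusually small maxima.

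To describe the answer, put

$$q_i(s)=\inf\{t:P(X_{1i}>t)\le s\},\qquad q(s)=\{q_1(s)\cdots q_d(s)\}^{1/d},\qquad0<s<1.\tag{1.3}$$

Suppose that $d=2$, that the means are finite, and that $f$ is positive and continuous on $\mathbb R_+^2$ and vanishes at infinity. Then, whatever the dependence between the two lifetimes, the criteria are as follows (limits are as $s\to0$).

| Almost sure convergence | holds if and only if | borderline tail (fails) |
|---|---|---|
| in $L_1$ | $q(s)\to\infty$ | bounded |
| at an interior point | $q(s)/\log\log(1/s)\to\infty$ | Gompertz |
| uniformly on an interior box | $q(s)/\log(1/s)\to\infty$ | exponential |
| uniformly on $\mathbb R_+^2$ | $\int_0^1e^{-\varepsilon\sqrt s\,q(s)}\,ds/s<\infty$ for all $\varepsilon>0$ | $q(s)\asymp s^{-1/2}\log\log(1/s)$ |

The first line needs only the finite means, and so also covers bounded supports.

Section 2 collects the tools. Section 3.1 treats arbitrary data-driven rates, Section 3.2 gives the criteria for (1.2) in every dimension, and Section 3.3 computes the bivariate borderline limits.

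## 2. Preliminary notions

Operations and limits for vectors are coordinatewise, and $\langle v\rangle=v_1\cdots v_d$. Positive constants $c,C$ may change from line to line. We call $f$ *regular on* a set if it is bounded on $\mathbb R_+^d$ and is positive and continuous at each point of that set. An *interior box* is a product of nondegenerate compact subintervals of $(0,\infty)$. Write

$$k_n=n\langle\lambda_n\rangle^{-1/2},\qquad b(x)=f(x)\langle x\rangle^{1/2}.$$

Differentiating (1.1), with $p_j=0$ for $j<0$, gives

$$\hat f_{n,\lambda}(x)=\frac1n\sum_{l=1}^nK_\lambda(x,X_l),\qquad K_\lambda(x,y)=\prod_{i=1}^d\lambda_i\,p_{\lceil\lambda_iy_i\rceil-1}(\lambda_ix_i).\tag{2.1}$$

As a function of $x_i$, the $i$th factor is the gamma density with shape $\lceil\lambda_iy_i\rceil$ and rate $\lambda_i$. As a function of $y_i$, it is the density of $\lambda_i^{-1}$ times the sum of independent Poisson$(\lambda_ix_i)$ and uniform$(0,1)$ variables. This second density is unimodal, and the closure of a modal cell contains $x_i$. Its height is at most $C/w_i$ and its second moment about $x_i$ is at most $w_i^2$, where

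$$w_i=(1+\lambda_ix_i)^{1/2}/\lambda_i.\tag{2.2}$$

Let $f_\lambda(x)=\int K_\lambda(x,y)f(y)\,dy$. By Chebyshev's inequality, as in Hille's theorem, $f_\lambda\to f$ as $\lambda\to\infty$, uniformly on any compact set on which $f$ is regular. The convergence is uniform on $\mathbb R_+^d$ if $f$ is continuous there and vanishes at infinity. Our first lemma is a converse to Hille's theorem.

**Lemma 2.1.** *There is a $c>0$, depending only on $F$, such that for all $n$ and $\lambda$,*

$$\|\hat F_{n,\lambda}-F\|_\infty\ge\frac c{1+\min_i\lambda_i}-\|F_n-F\|_\infty.$$

**Proof.** Passing to a marginal, take $d=1$. Let $T$ be the smoothing operator in (1.1). It is a positive contraction, so it suffices to bound $\|TF-F\|_\infty$ from below.

We have $TF(t)\le1-e^{-\lambda t}$. By induction, $T^rF(t)\le1-e^{-\lambda tu_r}$, where $u_1=1$ and $u_{r+1}=1-e^{-u_r}$. Since $1/u_{r+1}\ge1/u_r+1/2$, we get $T^rF(t)\le2\lambda t/r$. With $t$ a median of $F$ and $r=\lceil8\lambda t\rceil$, this gives $1/4\le\|T^rF-F\|_\infty\le r\|TF-F\|_\infty$. $\square$

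The next bound covers all smaller rates at once, which lets us handle the jumps of $M_{in}$.

**Lemma 2.2.** *Let $f$ be bounded and $\varepsilon>0$. There are $c,C$ with the following property. For an integer $m\ge1$, $\mu\in(0,\infty)^d$ and $u\in\{0,1,\dots\}^d$, let $Q=\prod_i[u_i/\mu_i,(u_i+1)/\mu_i)$ and $v_i=(1+u_i)^{1/2}/\mu_i$. Then*

$$P\Big(\max_{m\le n\le2m}\ \sup_{\lambda\le\mu}\ \sup_{x\in Q}|\hat f_{n,\lambda}(x)-f_\lambda(x)|>\varepsilon\Big)\le Ce^{-cm\langle v\rangle}.\tag{2.3}$$

*With $\mathbb R_+^d$ in place of $Q$, the bound is $Ce^{-cm/\langle\mu\rangle}$.*

**Proof.** Let $P_n$ be the empirical measure. For $x\in Q$ and $\lambda\le\mu$, the $i$th factor of $K_\lambda(x,\cdot)$ has height $h_i\le C/v_i$. It equals $\int_0^{h_i}1_{R_i(t)}\,dt$, where the $R_i(t)$ are intervals whose closures contain $x_i$ and whose lengths integrate to one. Suppose that

$$|(P_n-P)(R)|\le\varepsilon'\prod_i(|R_i|+v_i)\tag{2.4}$$

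for every box $R=\prod R_i$ whose closure meets $Q$. Then $|\hat f_{n,\lambda}(x)-f_\lambda(x)|\le\varepsilon'\prod(1+h_iv_i)\le\varepsilon$ for a suitable $\varepsilon'$.

Group the boxes by the integers $a_i\ge0$ with $2^{a_i}v_i\le|R_i|+v_i<2^{a_i+1}v_i$, and put $V=2^{a_1+\dots+a_d}\langle v\rangle$. All boxes of a group lie in one box of volume $4^dV$. Cut each of its sides into $L$ equal parts. If $L$ is a large enough constant, each $R$ in the group lies between two grid boxes, the inner one possibly empty, whose probabilities differ by at most $\varepsilon'V/2$.

A violation of (2.4) therefore forces $|(P_n-P)(R')|>\varepsilon'V/2$ for one of boundedly many grid boxes $R'$, each with $P(R')\le CV$. By the maximal form of Bernstein's inequality, the probability that this happens for some $n\in[m,2m]$ is at most $Ce^{-cmV}$.

Summing over the groups proves (2.3) when $m\langle v\rangle\ge1$. Summing (2.3) over $u$ proves the last assertion when $m\ge\langle\mu\rangle$. In the remaining cases the bounds are trivial. $\square$

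Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\Pi_\rho$ be a Poisson process on $\mathbb R^d$ of constant intensity $\rho$. Define

$$W_\rho=\frac1\rho\sum_{z\in\Pi_\rho}\varphi(z),\qquad\Lambda(t)=\int(e^{t\varphi(z)}-1)\,dz,\qquad I(y)=\sup_t\{ty-\Lambda(t)\}.\tag{2.5}$$

On $[1,\infty)$, $I$ increases continuously from $0$ to $\infty$. Let $Y(\rho)>1$ be the solution of $\rho I(y)=1$, and put $Y(0)=\infty$.

For $\delta>0$ let $\varphi_\pm(z)=\max\{0,\varphi(z)\pm\delta e^{-\sum|z_i|/2}\}$. The function $\varphi_-$ has compact support. For $\sigma\in(0,\infty)^d$ put

$$Z_n^\pm(x,\sigma)=\sum_{l\le n}\varphi_\pm\big((X_l-x)/\sigma\big),\qquad\rho=n\langle\sigma\rangle f(x).$$

**Lemma 2.3.** (a) *For each $\delta>0$ and all small enough $\eta>0$,*

$$Z_n^-(x,\sigma)\le n\langle\sigma\rangle\hat f_{n,\lambda}(x')\le Z_n^+(x,\sigma)$$

*whenever $\lambda_ix_i'\ge1/\eta$, $|x_i'-x_i|\le\eta\sigma_i$ and $|\log(\lambda_i\sigma_i^2/x_i')|\le\eta$ for all $i$.*

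(b) *Let $f$ be regular on a compact set $A\subset(0,\infty)^d$, and let $y>1$ and $\varepsilon,\rho_0>0$. For all small $\delta$ there is a $c>0$ such that*

$$P(Z_n^+>y\rho)\le e^{-\rho(I(y)-\varepsilon)},\qquad P(Z_n^->y\rho)\ge ce^{-\rho(I(y)+\varepsilon)}$$

*whenever $x\in A$, $\sigma$ is small enough and $\rho\ge\rho_0$. The same holds for a sample of Poisson$(n)$ size.*

(c) *Let $f$ be regular at $x\in(0,\infty)^d$. Let $\mu_n\to\infty$ be nonrandom with $n\langle\mu_n\rangle^{-1/2}\to k\in(0,\infty)$, and let $\lambda_n/\mu_n\to1$ in probability. Then $\hat f_{n,\lambda_n}(x)/f(x)$ converges in law to $W_{kb(x)}$.*

**Proof.** (a) By Stirling's formula, $\sqrt t\,p_{\lceil t+z\sqrt t\rceil-1}(t)$ tends to the normal density as $t\to\infty$, locally uniformly in $z$. For $t\ge1$ it is at most $Ce^{-|z|}$, by the identity $p_j(t)=p_j(te^u)e^{-uj+t(e^u-1)}$ with $u=\pm t^{-1/2}$. Hence $\varphi_-(z)\le\langle\sigma\rangle K_\lambda(x',x+\sigma z)\le\varphi_+(z)$ for all $z$ when $\eta$ is small.

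(b) Define $\Lambda_\pm$ and $I_\pm$ as in (2.5) from $\varphi_\pm$. Then $I_\pm(y)\to I(y)$ as $\delta\to0$. We have

$$Ee^{t\varphi_\pm((X_1-x)/\sigma)}-1=\langle\sigma\rangle\int(e^{t\varphi_\pm(z)}-1)f(x+\sigma z)\,dz.$$

So, for each real $t$ and for either kind of sample, dominated convergence gives

$$\log Ee^{tZ_n^\pm}=\rho\{\Lambda_\pm(t)+o(1)\}\quad\text{as }\sigma\to0,\tag{2.6}$$

uniformly in $n$ and $x\in A$. Chernoff's inequality yields the upper bound.

It suffices to check the lower bound along sequences on which $\sigma\to0$ and $\rho$ has a limit. If the limit is infinite, apply the Gärtner–Ellis theorem. If it is finite, (2.6) shows that $Z_n^-$ converges in law to a compound Poisson variable, which is unbounded.

(c) Take $\sigma=(x/\mu_n)^{1/2}$, so that $\rho\to kb(x)$. Apply (a) and (2.6), and let $\delta\to0$. $\square$

**Remark 2.1.** For $d=2$, the values $(z_1^2+z_2^2)/2$, $z\in\Pi_\rho$, form a Poisson process of rate $\theta=2\pi\rho$ on the half-line. Thus $W_\rho=D_\theta/\theta$, where

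$$Ee^{tD_\theta}=\exp\Big\{\theta\int_0^1\frac{e^{tu}-1}u\,du\Big\}.$$

This is the generalized Dickman law (see Penrose and Wade, 2004). Also $I(y)=2\pi\int_1^y\xi(v)\,dv$ for $y>1$, where $\xi(v)>0$ solves $e^\xi=1+v\xi$; this $\xi$ is the function of de Bruijn (1951).

## 3. Main results

### 3.1. The density estimator with arbitrary rates

In this subsection a sequence $\lambda_n$ may be indexed by any infinite set of sample sizes. The exceptional null sets do not depend on the sequence, so the rates may depend on the data in any way.

The function $\Delta(\rho)=E|W_\rho-1|=2E(1-W_\rho)_+$ is continuous and positive on $(0,\infty)$. Since $EW_\rho^{1/2}\le\rho^{1/2}\int\varphi^{1/2}$ and $\operatorname{Var}W_\rho=\rho^{-1}\int\varphi^2$, it has limits $\Delta(0)=2$ and $\Delta(\infty)=0$. Put

$$\Psi(k)=\int\Delta(kb(x))f(x)\,dx,\qquad0\le k\le\infty.$$

**Theorem 3.1.** *Let $f$ be any density on $\mathbb R_+^d$. With probability one, the following hold for every sequence $\lambda_n$.*

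(i) *If $\lambda_n\to\infty$ and $k_n\to k\in[0,\infty]$, then $\|\hat f_{n,\lambda_n}-f\|_1\to\Psi(k)$.*

(ii) *$\|\hat f_{n,\lambda_n}-f\|_1\to0$ if and only if $\lambda_n\to\infty$ and $k_n\to\infty$.*

**Proof.** Write $J_n(\lambda)=\|\hat f_{n,\lambda}-f\|_1=2\int(f-\hat f_{n,\lambda})_+$, and first let $k>0$.

We claim that $EJ_n(\mu_n)\to\Psi(k)$ for nonrandom rates $\mu_n$ as in (i). For bounded continuous $f$, this follows by dominated convergence, using Lemma 2.3(c) if $k<\infty$ and $\operatorname{Var}\hat f_{n,\mu_n}(x)=O(1/k_n)$ if $k=\infty$. For general $f$, take bounded continuous densities $g\to f$ in $L_1$ and almost everywhere. Couple the two samples so that corresponding observations differ with probability $\|f-g\|_1/2$. The two values of $EJ_n$ then differ by at most $2\|f-g\|_1$, and the values of $\Psi(k)$ converge. This proves the claim.

Changing one observation changes $J_n(\mu)$ by at most $2/n$. As in Devroye (1991), the bounded differences inequality gives $P(|J_n(\mu)-EJ_n(\mu)|>\varepsilon)\le2e^{-n\varepsilon^2/2}$. Hence $J_n(\mu)-EJ_n(\mu)\to0$ a.s., uniformly over the polynomially many $\mu\in[1,n^3]^d$ whose coordinates are powers of $e^{1/n}$.

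Eventually $\lambda_n\in[1,n^3]^d$. Let $\mu_n$ be a nearest point of this grid. Define

$$\Gamma_r(y)=\sup\{\|K_\lambda(\cdot,y)-K_\mu(\cdot,y)\|_1:\ \lambda_i,\mu_i>r,\ |\log(\lambda_i/\mu_i)|<1/r\text{ for all }i\}.$$

Then $\Gamma_r\le2$. Standardized gamma densities converge in $L_1$ to the normal density, so $\Gamma_r(y)\to0$ as $r\to\infty$ for $y\in(0,\infty)^d$. By the strong law, $\limsup|J_n(\lambda_n)-J_n(\mu_n)|\le E\Gamma_r(X_1)$ for every integer $r$. This proves (i) for $k>0$.

Now let $k=0$, and choose $T$ with $P(X_1\in[0,T]^d)>1-\varepsilon$. For $y\in(0,T]^d$ and $\lambda\ge1$, Chebyshev's inequality shows that $K_\lambda(\cdot,y)$ puts mass at least $1-\varepsilon$ on a box of volume $C\langle\lambda\rangle^{-1/2}$. So $\hat f_{n,\lambda_n}$ eventually puts mass at least $(1-\varepsilon)^2$ on a set of volume at most $Ck_n\to0$. Hence $J_n(\lambda_n)\to2$.

In (ii), the condition $\lambda_n\to\infty$ is necessary by Lemma 2.1 and the Glivenko–Cantelli theorem. The rest follows from (i) along subsequences, since $\Psi(k)=0$ only for $k=\infty$. $\square$

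**Theorem 3.2.** *In (i) and (ii), let $f$ be regular on an interior box $A$, and put $b_*=\min_Ab$. With probability one, the following hold for every sequence $\lambda_n\to\infty$.*

(i) *If $k_n/\log n\to\kappa\in[0,\infty)$, then $\sup_A\hat f_{n,\lambda_n}/f\to Y(\kappa b_*)$.*

(ii) *$\sup_A|\hat f_{n,\lambda_n}-f|\to0$ if and only if $k_n/\log n\to\infty$.*

(iii) *If $f$ is continuous on $\mathbb R_+^d$ and vanishes at infinity, and $\langle\lambda_n\rangle=o(n/\log\log n)$, then $\|\hat f_{n,\lambda_n}-f\|_\infty\to0$.*

**Proof.** All auxiliary parameters below can be taken from countable sets, so one null set suffices.

*Upper bound in (i).* Fix $y>1$ and $\beta,\varepsilon>0$ with $\beta(I(y)-\varepsilon)>1$, and take $\delta,\eta$ from Lemma 2.3. Let $m$ run through the integers $\lceil e^{j\eta}\rceil$. Consider all small $\sigma$ whose coordinates are powers of $e^{\eta/2}$. For each, take a grid of points $x\in A$ with spacings $\eta\sigma_i$, and keep the pairs with $m\langle\sigma\rangle f(x)\ge\beta\log m$.

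There are $O(m\log^dm)$ such pairs. By Lemma 2.3(b) and the Borel–Cantelli lemma, for large $m$ they all satisfy $Z_m^+(x,\sigma)\le ym\langle\sigma\rangle f(x)$.

Suppose $\kappa b_*>\beta$. Given a large $n$ and $x'\in A$, round $n$ up to an $m$, round $(x'/\lambda_n)^{1/2}$ up to a $\sigma$, and take a grid point $x$ next to $x'$. This pair is among those kept, so Lemma 2.3(a) gives $\hat f_{n,\lambda_n}(x')\le ye^{2\eta}f(x)$. Letting $\eta\to0$, we get $\limsup\sup_A\hat f_{n,\lambda_n}/f\le y$.

*Lower bound in (i).* Fix $y>1$ and $\beta,\varepsilon,\rho_0>0$ with $\beta(I(y)+\varepsilon)<1$, and again take $\delta,\eta$ from Lemma 2.3. Let $x^*$ minimize $b$ on $A$, and let $A_0\subset A$ be a small box containing $x^*$. Consider the small $\sigma$ whose coordinates are powers of $e^{\eta/4}$ and for which $\rho_0\le n\langle\sigma\rangle f\le\beta\log n$ on $A_0$. There are $O(\log^dn)$ of them.

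For each, $A_0$ contains $cn/\log n$ points $x$ for which the functions $\varphi_-((\cdot-x)/\sigma)$ have disjoint supports. For a sample of Poisson size, the events $\{Z_n^-(x,\sigma)>y\rho\}$ are then independent, each with probability at least $cn^{-\beta(I(y)+\varepsilon)}$. Conditioning on the size being $n$ multiplies probabilities by at most $e\sqrt n$. So, for large $n$, the probability that none occurs is at most $e\sqrt n\exp(-n^c)$. Almost surely, for large $n$ and every such $\sigma$, one of them occurs.

Suppose $\kappa b_*<\beta$ and $\liminf k_n>0$. If $A_0$ and $\rho_0$ are small enough, rounding $(x^*/\lambda_n)^{1/2}$ down gives one of these $\sigma$. Lemma 2.3(a) then gives $\sup_A\hat f_{n,\lambda_n}/f\ge y$ for large $n$. If instead $k_n\to0$, any fixed observation $X_l\in A$ satisfies $\hat f_{n,\lambda_n}(X_l)\ge K_{\lambda_n}(X_l,X_l)/n\ge c/k_n\to\infty$. Passing to subsequences and letting $y$ approach $Y(\kappa b_*)$ proves (i).

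*Parts (ii) and (iii).* Necessity in (ii) follows from (i). For sufficiency, let $m$ be a power of two. There are $O(\log^dm)$ vectors $\mu\ge1$ whose coordinates are powers of two and for which $\langle\mu\rangle\le m^2$.

If $m\langle\mu\rangle^{-1/2}\ge L\log m$, then $O(m^2)$ cells $Q$ meet $A$, and (2.3) is at most $Cm^{-cL}$ for each. If $m/\langle\mu\rangle\ge L\log\log m$, the bound for $\mathbb R_+^d$ in Lemma 2.2 is at most $C(\log m)^{-cL}$. For large $L$, both totals are summable over $m$. Round $n$ down to an $m$ and $\lambda_n$ up to a $\mu$. Since $f_\lambda\to f$ uniformly on the sets in question, (ii) and (iii) follow. $\square$

### 3.2. The density estimator under the sample-maximum rule

From now on $\lambda_n$ is given by (1.2) and $\hat f_n=\hat f_{n,\lambda_n}$. Put $M_n=(M_{1n}\cdots M_{dn})^{1/d}$, so that $k_n=n(M_n/n)^{d/2}$. Let $G(t)=\inf\{s:q(s)\le t\}$, with $\inf\emptyset=1$. When the marginals coincide, $G$ is their common survival function. For a positive sequence $a_n$ and a number $\gamma>0$, consider the conditions

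$$\sum_{j\ge1}\exp\{-\varepsilon2^jG(a_{2^j}/\varepsilon)\}<\infty\quad\text{for all }\varepsilon>0,\tag{3.1}$$

$$\int_0^1\exp\{-\varepsilon s^{1-1/\gamma}q(s)\}\,\frac{ds}s<\infty\quad\text{for all }\varepsilon>0.\tag{3.2}$$

**Theorem 3.3.** *Suppose that $EX_{1i}<\infty$ for every $i$.*

(i) *For any $f$, $\|\hat f_n-f\|_1\to0$ a.s. if and only if (3.1) holds with $a_n=n^{1-2/d}$.*

(ii) *If $f$ is regular at $x\in(0,\infty)^d$, then $\hat f_n(x)\to f(x)$ a.s. if and only if (3.2) holds with $\gamma=d/2$.*

(iii) *If $f$ is regular on an interior box $A$, then $\sup_A|\hat f_n-f|\to0$ a.s. if and only if (3.1) holds with $a_n=n^{1-2/d}(\log n)^{2/d}$.*

(iv) *If $f$ is continuous on $\mathbb R_+^d$, vanishes at infinity and has $f(0)>0$, then $\|\hat f_n-f\|_\infty\to0$ a.s. if and only if (3.2) holds with $\gamma=d$.*

*If instead some mean is infinite, the convergence in (i), (iii) and (iv) fails a.s.*

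The proof uses two more lemmas. The first is a weighted vector version of the lower-class argument for maxima; see Klass (1984) for the univariate theory.

**Lemma 3.1.** *Let $s_j\downarrow0$, let $n_j$ be positive integers with $n_{j+1}\ge2n_j$, and let $0\le\omega_j\le1$. Put $V_j=\{M_{in_j}\le q_i(s_j)\text{ for all }i\}$. If $\sum_j\omega_je^{-2dn_js_j}=\infty$, then $\sum_j\omega_j1_{V_j}=\infty$ with positive probability.*

**Proof.** Let $\pi_j\le ds_j$ be the probability that $X_{1i}>q_i(s_j)$ for some $i$. Dropping finitely many terms, assume $\pi_j\le1/2$. Then $P(V_j)=(1-\pi_j)^{n_j}\ge e^{-2dn_js_j}$.

For $j<j'$, we have $P(V_{j'}\mid V_j)=(1-\pi_{j'})^{n_{j'}-n_j}$. This is at most $e^2P(V_{j'})$ if $n_j\pi_{j'}\le1$, and at most $\exp(1-2^{j'-j})$ otherwise. The partial sums $T_r=\sum_{j\le r}\omega_j1_{V_j}$ therefore satisfy $ET_r\to\infty$ and $ET_r^2\le e^2(ET_r)^2+CET_r$. Apply the Paley–Zygmund inequality. $\square$

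**Lemma 3.2.** *Let the means be finite, and let $f$ be regular at $x$, where either $x\in(0,\infty)^d$ and $\gamma=d/2$, or $x=0$ and $\gamma=d$. Put $N_n=n(M_n/n)^\gamma$. If $\hat f_n(x)\to f(x)$ a.s., then*

$$\sum_j\exp(-\varepsilon N_{2^j})<\infty\quad\text{a.s. for every }\varepsilon>0.\tag{3.3}$$

**Proof.** Finite means give $\lambda_n\to\infty$ a.s. Thus $w$, defined by (2.2) with $\lambda=\lambda_n$, tends to zero, and eventually $cN_n\le n\langle w\rangle\le CN_n$. Choose $\delta>0$ with $P(X_{1i}>x_i+\delta)>0$ for all $i$, and put $B=\prod[0,x_i+\delta]$.

*Step 1: the event $\{N_{2^j}\to0\}$ has probability zero.* An observation attaining $M_{in}$ contributes at most $\langle\lambda_n\rangle p_{n-1}(nx_i/M_{in})$ to $\hat f_n(x)$. This tends to zero exponentially once $M_{in}>x_i+\delta$.

Let $H_n$ be the total contribution of the observations that attain no maximum. For such an observation, $\lambda_n$ is unchanged if the maxima are computed without it. By the Cauchy–Schwarz inequality and the second moment bound before (2.2), $\int K_\lambda(x,y)^{1/2}dy\le C\langle w\rangle^{1/2}$. Using the subadditivity of the square root, and conditioning each term on the other observations, we get for every $h>0$

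$$E\big[H_n^{1/2}1\{n\langle w\rangle\le h\}\big]\le Ch^{1/2}.$$

Since $H_n\to f(x)>0$, Fatou's lemma gives $P(N_{2^j}\to0)\le Ch^{1/2}$. Let $h\to0$.

*Step 2: for all $h,\varepsilon>0$,*

$$\sum_j\exp(-\varepsilon N_{2^j})1\{N_{2^j}\ge h\}<\infty\quad\text{a.s.}\tag{3.4}$$

Condition on the indices and values of all observations outside $B$. These determine $\lambda_n$ for all large $n$. The other observations are independent with density $f1_B/P(B)$.

Let $n=2^j$ be large, with $N_n\ge h$, and put $N=n\langle w\rangle$. Given also $X_1,\dots,X_{n/2}$, the variable $N\hat f_n(x)$ is a constant plus a sum $Z$ of at least $nP(B)/4$ independent copies of $\zeta=\langle w\rangle K_{\lambda_n}(x,X)$, where $X$ has density $f1_B/P(B)$.

Here $0\le\zeta\le C$ and $E\zeta\le C\langle w\rangle$. Half the mass of $K_{\lambda_n}(x,\cdot)$ lies in a sub-box of $B$ of volume at most $C\langle w\rangle$ on which $f\ge f(x)/2$. By the Cauchy–Schwarz inequality, $E\zeta^2\ge c\langle w\rangle$, and hence $\operatorname{Var}\zeta\ge c\langle w\rangle$.

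Let $Z'$ be an independent copy of $Z$. For $0<\tau\le1$, split the terms of $Z-Z'$ into $g=\lceil\tau N\rceil$ groups of nearly equal size, which is possible because $N=o(n)$. Each group sum is symmetric, has uniformly bounded summands, and has variance at least $cN/(N+1)$. By the Paley–Zygmund inequality, it exceeds $c_1$ with probability at least $p$, where $c_1,p>0$ depend on $h$ but not on $\tau$ or $n$.

Thus $P(Z-Z'\ge c_1g)\ge p^g$, and $P(|Z-z|\ge c_1g/2)\ge p^g/2$ for every real $z$. For small enough $\tau$, the conditional probability that $|\hat f_n(x)-f(x)|\ge c_1\tau/2$ is therefore at least $(p/2)e^{-\varepsilon N_n}$. These events occur only finitely often, so Lévy's conditional Borel–Cantelli lemma gives (3.4).

*Step 3.* By Step 1, almost surely there is a rational $h>0$ with $N_{2^j}\ge h$ infinitely often. Since $N_{2n}\ge2^{-d}N_n$, each passage from above $h$ to below $h$ starts from a value in $[h,2^dh)$. By (3.4) there are only finitely many such passages. So $N_{2^j}\ge h$ eventually, and (3.4) becomes (3.3). $\square$

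**Proof of Theorem 3.3.** If $EX_{1i}=\infty$, then $\liminf\lambda_{in}=0$ a.s. The $i$th marginal density of $\hat f_n$ is at most $\lambda_{in}$, so $\liminf\int_R\hat f_n=0$ for every bounded box $R$. This proves the last assertion. Assume now that the means are finite, so that $\lambda_n\to\infty$ a.s.

*Parts (i) and (iii).* By Theorems 3.1 and 3.2, each convergence is equivalent to $M_n/a_n\to\infty$ a.s. For $d=1$ we have $a_n\to0$, and both this and (3.1) hold. For $d\ge2$, $a_n$ is nondecreasing and $a_{2n}\le Ca_n$ for $n\ge2$. Note that

$$P(M_{im}\le q_i(s)\text{ for some }i)\le de^{-ms}.\tag{3.5}$$

Taking $s=G(t)/2$ gives $P(M_m\le t)\le de^{-mG(t)/2}$. Hence (3.1) implies $M_{2^j}/a_{2^j}\to\infty$ a.s., which suffices.

Conversely, let the series (3.1) diverge for some $\varepsilon$. Then $s_j=G(a_{2^j}/\varepsilon)+2^{-j}$ decreases to zero, and $q(s_j)\le a_{2^j}/\varepsilon$ for large $j$. Apply Lemma 3.1 with $\omega_j=1$ and $n_j=2^{j-v}$, where the integer $v\ge0$ satisfies $2d\,2^{-v}\le\varepsilon$. With positive probability, $M_{n_j}\le Ca_{n_j}$ infinitely often.

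*Parts (ii) and (iv).* Put

$$s_j=2^{-\gamma j},\qquad t_j=2^jq(s_j),\qquad r_j=s_jt_j=s_j^{1-1/\gamma}q(s_j).$$

Since $q$ is monotone, $t_{j+1}\ge2t_j$, and (3.2) is equivalent to $\sum_je^{-\varepsilon r_j}<\infty$ for all $\varepsilon>0$.

Assume this condition. Let $m\in[t_j,t_{j+1})$ be a power of two, and put $s=s_{j+1}$ and $\mu_i=2m/q_i(s)$. Outside the event in (3.5), $\lambda_n\le\mu$ for all $n\in[m,2m]$.

Apply Lemma 2.2 to the cell containing $x$ in case (ii), and to $\mathbb R_+^d$ in case (iv). In both cases the exponent is at least $cm(q(s)/m)^\gamma$, and this is at least $cms$ because $m<t_{j+1}$. So the probability that $|\hat f_n-f_{\lambda_n}|$ exceeds a given level, on the set in question and for some $n\in[m,2m]$, is at most

$$Ce^{-cms}=C\exp(-c\,2^{-\gamma}r_jm/t_j).$$

The sum over these $m$ is at most $Ce^{-cr_j}$ once $r_j\ge1$, and this is summable in $j$. The Borel–Cantelli lemma and $f_\lambda\to f$ give sufficiency.

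Conversely, let $\sum_je^{-2\varepsilon r_j}=\infty$. For large $j$, let $n_j$ be the largest power of two not exceeding $\varepsilon t_j/(2d)$. Lemma 3.1 applies with $\omega_j=e^{-\varepsilon r_j}$. On $V_j$,

$$N_{n_j}\le n_j\{q(s_j)/n_j\}^\gamma\le C_\varepsilon r_j.$$

Thus $\sum_j\exp(-\varepsilon N_{n_j}/C_\varepsilon)=\infty$ with positive probability. By Lemma 3.2, strong consistency fails at $x$ in case (ii), and at the origin in case (iv). $\square$

**Corollary 3.1.** *Assume finite means and, for each mode of convergence, the corresponding hypothesis of Theorem 3.3.*

(a) *For $d=1$, convergence always holds in (i)–(iii). It holds in (iv) if and only if $q(s)/\log\log(1/s)\to\infty$.*

(b) *For $d=2$, the criteria are those tabulated in Section 1.*

(c) *For $d\ge3$, suppose $q_i(s)=s^{-1/\alpha_i+o(1)}$. Convergence holds in (i)–(iii) if $\sum1/\alpha_i>d-2$, and fails if $\sum1/\alpha_i<d-2$. For (iv) the threshold is $d-1$.*

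(d) *If $d\ge3$ and $EX_{1i}^{d/(d-2)}<\infty$ for all $i$, then $\|\hat f_n-f\|_1\to2$ a.s.*

**Proof.** By the Borel–Cantelli lemma, a.s. for large $n$,

$$q_i(n^{-1}\log^2n)\le M_{in}\le q_i(n^{-1}\log^{-2}n).\tag{3.6}$$

For $d=2$ we have $k_n=M_n$, so (3.6) and Theorems 3.1 and 3.2 give the first and third lines of the table. For $\gamma=1$, the sequence $r_j=q(2^{-j})$ is nondecreasing, so (3.2) is equivalent to $r_j/\log j\to\infty$. This gives the second line and the last claim in (a). The remaining claims in (a)–(c) follow by substitution in (3.1) and (3.2). In (d), $M_{in}=o(n^{1-2/d})$ a.s., so $k_n\to0$ and Theorem 3.1 applies. $\square$

**Remark 3.1.** Let $d\ge2$, and suppose that the convergence in Theorem 3.3(iv) holds. Lemma 3.2 gives $n/\langle\lambda_n\rangle\to\infty$, so $\min_i\lambda_{in}=o(\sqrt n)$. By Lemma 2.1, $\sqrt n\,\|\hat F_{n,\lambda_n}-F\|_\infty\to\infty$ in probability. Uniform consistency of the density thus costs the $\sqrt n$-consistency of the distribution function and, through the marginals, of the survival function. For $d\ge4$, Theorem 3.1(ii) shows that $L_1$ consistency has the same cost under any rule. In particular, the $n^{-3/4}$ bound in Theorem 3.2 of Chaubey and Sen (2002) needs a lower bound on the growth of the rates.

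### 3.3. Borderline limits in the bivariate case

**Theorem 3.4.** *Let $d=2$, let $0<c_1,c_2<\infty$, and put $\kappa=(c_1c_2)^{1/2}$. Limits of $q_i(s)$ are as $s\to0$.*

(i) (Bounded lifetimes.) *If $q_i(s)\to c_i$, then $\|\hat f_n-f\|_1\to\Psi(\kappa)>0$ a.s. If $f$ is also regular at $x\in(0,\infty)^2$, then*

$$\hat f_n(x)/f(x)\xrightarrow{\ D\ }D_\theta/\theta,\qquad\theta=2\pi f(x)(c_1c_2x_1x_2)^{1/2}.$$

(ii) (Gompertz tails.) *If $q_i(s)\sim c_i\log\log(1/s)$ and $f$ is regular at $x\in(0,\infty)^2$, then*

$$\limsup_{n\to\infty}\hat f_n(x)/f(x)=Y(\kappa b(x))\quad\text{a.s.}$$

(iii) (Exponential tails.) *If $q_i(s)\sim c_i\log(1/s)$ and $f$ is regular on an interior box $A$, then*

$$\lim_{n\to\infty}\sup_A\hat f_n/f=Y(\kappa\min_Ab)\quad\text{a.s.}$$

**Proof.** In the three cases, (3.6) gives $M_{in}\sim c_i$, $c_i\log\log n$ and $c_i\log n$ a.s. Part (i) follows from Theorem 3.1, Lemma 2.3(c) and Remark 2.1. Part (iii) follows from Theorem 3.2(i).

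For (ii), put $\beta=\kappa b(x)$ and $\sigma_{in}=(c_ix_in^{-1}\log\log n)^{1/2}$. Then $n\langle\sigma_n\rangle f(x)=\beta\log\log n$ and $\lambda_{in}\sigma_{in}^2/x_i\to1$ a.s. Fix $y>1$.

Suppose $\beta I(y)>1$. By Lemma 2.3(b), the probabilities of $\{Z_m^+(x,\sigma_m)>y\beta\log\log m\}$ are summable along $m=\lceil e^{j\eta/2}\rceil$. Rounding $n$ up to such an $m$ and using Lemma 2.3(a), we get $\limsup\hat f_n(x)/f(x)\le ye^\eta$ for every small $\eta$.

Suppose $\beta I(y)<1$, and let $n_j=j^j$. The sums of $\varphi_-((X_l-x)/\sigma_{n_j})$ over the blocks $n_{j-1}<l\le n_j$ are independent, with parameters $\rho_j\sim\beta\log\log n_j\sim\beta\log j$. By Lemma 2.3(b), the probabilities that they exceed $y\rho_j$ are not summable. So they do so infinitely often, and Lemma 2.3(a) gives $\limsup\hat f_n(x)/f(x)\ge y$. $\square$

**Remark 3.2.** For two independent exponential lifetimes, $2\pi\kappa b(x)\le\pi/e$ everywhere, while $\int_1^2\xi(v)\,dv\approx0.72<e/\pi$. So on every interior box, however small, $\hat f_n$ eventually exceeds twice the true density somewhere, although it converges a.s. at each interior point and in $L_1$.

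**Remark 3.3.** These failures come from rule (1.2). By Theorem 3.1, dividing $n^{2/(d+4)}$ by the marginal sample medians gives a scale equivariant rule that is strongly $L_1$ consistent for every density and every $d$. Theorem 3.2(iii) extends the range for uniform consistency from $\langle\lambda_n\rangle=O(n^\alpha)$, $\alpha<3/4$, to $o(n/\log\log n)$. The univariate Gompertz case in Corollary 3.1(a) shows that $o$ cannot be replaced by $O$.
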